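# One Choice Is Enough: Merging Assessments for Coherent Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether several choices can tell us more about a coherent choice function than a single choice can. They cannot. For any finite list of menus, we construct one finite menu, consisting of mixtures of the given options, such that the choice from this menu reveals the choices from all the others. As a consequence, the natural extension of finitely many choices is always the natural extension of a single choice. The usual way of combining menus, by adding them, does not achieve this. We also determine how large the single menu has to be. Our menu is within a polynomial factor of the smallest possible one on every instance. For $d$ states and $n$ menus of bounded size, the optimal worst-case size is $\Theta(n^{d-1})$, the same order that is already needed for a maximiser of expected utility.

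## 1 Introduction

A subject who maximises expected utility can be asked many questions at once. Instead of offering her the menus $M_1,\dots,M_n$ separately, we can offer her all the averages $\frac1n(u_1+\dots+u_n)$ with $u_i\in M_i$. By linearity, her choice among these averages tells us what she would choose from each menu. This is the familiar device of paying a subject for one randomly selected decision; see Azrieli, Chambers and Healy [1, 2]. The same argument applies to E-admissibility with respect to a set of probabilities.

The coherent choice functions of De Bock and De Cooman [4] are more general. They correspond to sets of partial preference orders, and they can retain an option that is not optimal for any probability. As we will see, averaging the menus can then destroy information. It is therefore conceivable that some information about such a choice function can only be conveyed by two choices, or by a thousand.

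The question is suggested by the work of Decadt, De Bock and De Cooman [5]. They turn finitely many observed choices into an assessment, compute its natural extension, and simplify assessments by deleting redundant options and option sets. Later papers develop this approach further [6] and adapt it to E-admissibility [7]. We ask how many choices are needed to express an assessment if we may also introduce new options. There is related work on which collections of menus identify a property of a preference [3, 9], but it concerns complete rankings of finitely many alternatives. To our knowledge, the question has not been considered for coherent choice functions.

We show that one choice always suffices. Moreover, the menu can be designed before any answers are known. It is obtained by placing small copies of the given menus, at random positions, against the boundary of the convex hull of their sum.

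Section 2 recalls the framework and shows why adding menus fails. Section 3 states the main theorem, and Section 4 applies it to natural extension. Section 5 describes the construction, and Section 6 determines the optimal size of the menu. Section 7 concludes. All proofs are in the Appendix.

## 2 Choice functions

Let $\mathcal X$ be a set of $d\ge2$ states. An *option* is an element of $\mathscr V:=\mathbb R^{\mathcal X}$, and options are ordered pointwise by $\le$. An *option set* is a finite subset of $\mathscr V$, and a *menu* is a non-empty option set. Sums and scalar multiples of sets are taken elementwise, and $\operatorname{conv}$ denotes the convex hull. A *choice function* $C$ maps each option set $A$ to a subset $C(A)$. The other options in $A$ are *rejected*.

A set $D\subseteq\mathscr V$ is a *coherent set of desirable options* if it is closed under sums and positive multiples, does not contain $0$, and contains every non-zero $u\ge0$. We say that $w$ *dominates* $u$ if $w-u\in D$. This is a strict partial order, and
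$$C_D(A):=\{u\in A:(A-u)\cap D=\emptyset\}$$
selects the undominated options.

We use the notions of coherence of [4, 5], for choice functions and for sets of desirable option sets. We only need them through the following representation, which may be taken as their definition.

**Theorem 1** ([4, Proposition 4 and Theorem 9]). *A choice function $C$ is coherent if and only if there is a non-empty set $\mathcal D$ of coherent sets of desirable options such that $C(A)=\bigcup_{D\in\mathcal D}C_D(A)$ for all $A$. A set $K$ of option sets is coherent if and only if there is such a $\mathcal D$ for which $K$ consists of the option sets that meet every $D\in\mathcal D$.*

A *positive functional* is a map $p(u)=\sum_x p_xu(x)$ with all $p_x>0$. Taking $D=\{u:p(u)>0\}$ gives the coherent choice function $C_p$ that maximises $p$. Rescaling $p$ does not change $C_p$. We write $\Sigma$ for the simplex of probability mass functions and $\Sigma^\circ$ for its relative interior, which we identify with the normalised positive functionals.

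The averaging argument in the Introduction is the identity $C_p(M_1+M_2)=C_p(M_1)+C_p(M_2)$. Our running example shows that no weighted version of it works for all coherent choice functions.

*Example 1.1.* Let $d=3$, $a=(3,-1,0)$, $b=(-1,3,0)$ and $e=(1,1,-2)$. Consider the menus $M_1=\{0,a,b\}$ and $M_2=\{0,e\}$, and any weight $\omega>0$. Choose $\delta\in(0,2)$ such that $x:=2\delta\omega<8$, and let $p$ and $q$ have the coefficients $(1,3,2-\delta)$ and $(3,1,2+\delta)$. The six options in $M_1+\omega M_2$ have the following values.

| option | $0$ | $a$ | $b$ | $\omega e$ | $a+\omega e$ | $b+\omega e$ |
|---|---|---|---|---|---|---|
| $(p,q)$ | $(0,0)$ | $(0,8)$ | $(8,0)$ | $(x,-x)$ | $(x,8-x)$ | $(8+x,-x)$ |

Let $D=\{u:p(u)>0,\ q(u)>0\}$. Then $a+\omega e$ dominates $0$, and $b$ dominates $\omega e$. So from $M_1+\omega M_2$, both $C_D$ and $C_{p+q}$ choose exactly the four options with $p+q=8$. Yet $C_D(M_1)=\{0,a,b\}$, whereas $C_{p+q}(M_1)=\{a,b\}$. ◊

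Offering all mixtures would not help here either, because $\frac12(a+b)$ dominates $0$. A suitable menu needs enough options to pose every question, but it must also leave enough gaps for the answers to remain visible.

## 3 Revealing menus

We first specify how the choice from one menu is to be read off from another.

**Definition 2.** *Let $M$ and $W$ be menus and $u\in M$. An option $w\in W$ is a **proxy** for $(M,u)$ if, for every $b\in M$, there are $w'\in W$ and $\lambda>0$ such that $w'-w\ge\lambda(b-u)$. We denote the set of these proxies by $W[M,u]$.*

For instance, if $W$ includes a copy $y+\lambda M$ of $M$ with $\lambda>0$, then $y+\lambda u$ is a proxy for $(M,u)$.

**Proposition 3.** *If $C$ is coherent and $C(W)$ contains a proxy for $(M,u)$, then $u\in C(M)$.*

The converse is the difficult direction, since a proxy can be rejected because of options that have nothing to do with $M$.

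**Definition 4.** *A menu $W$ **reveals** $M$ if, for every coherent $C$,*
$$C(M)=\{u\in M:C(W)\cap W[M,u]\neq\emptyset\}.$$
*It **determines** $M$ if any two coherent choice functions that agree on $W$ also agree on $M$.*

Revealing clearly implies determining. Our upper bounds concern the stronger notion, and our lower bounds the weaker one.

For menus $M_1,\dots,M_n$, a tuple $\mathbf v=(v_1,\dots,v_n)$ is called a *pattern* if there is a positive functional $p$ with $C_p(M_i)=\{v_i\}$ for all $i$. We let $\nu$ be the number of patterns. It counts the ways in which a maximiser of expected utility can answer the $n$ questions without ties.

**Theorem 5.** *Consider menus $M_1,\dots,M_n$ with at most $k$ options each. There is a menu*
$$W\subseteq\tfrac1n(\operatorname{conv}M_1+\dots+\operatorname{conv}M_n)$$
*with at most $3dk^2n\,\nu$ options that reveals every $M_i$. On the other hand, any menu that determines every $M_i$ has at least $\nu$ options.*

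Each option in $W$ can be described as follows: one of the $n$ questions is selected at random, and it is answered by a specified lottery over its options. Neither $W$ nor the rule for reading off the answers depends on $C$. The existence of such a menu does not rely on the state space being finite.

**Corollary 6.** *Let the options form any ordered real vector space, as in [4]. For any finitely many menus, there is a single menu of mixtures of their options that determines them all.*

## 4 Natural extension from a single choice

We recall some terminology from [5]. For a choice function $C$, let $\mathcal C_C$ be the set of coherent $C'$ with $C'(A)\subseteq C(A)$ for all $A$. If this set is non-empty, then $C$ is *consistent*, and its *natural extension* is given by $\operatorname{Ex}(C)(A):=\bigcup_{C'\in\mathcal C_C}C'(A)$. We call $C$ *finitely generated* if $C(A)\ne A$ for only finitely many $A$. An *assessment* is a set of option sets. Two assessments are *equivalent* if they are included in the same coherent sets of desirable option sets.

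For a menu $W$ and a subset $B\subseteq W$, the *single choice* $C_{W,B}$ is the choice function that maps $W$ to $B$ and every other option set to itself.

**Theorem 7.**

1. *For every finitely generated choice function $C$, there is a single choice $C_{W,B}$ with $\mathcal C_{C_{W,B}}=\mathcal C_C$. Hence one is consistent if and only if the other is, and they then have the same natural extension. The menu $W$ depends only on the menus from which $C$ rejects something.*
2. *Every finite assessment is equivalent to one of the form $\{B-r:r\in R\}$, with $B$ and $R$ disjoint option sets.*

The second statement is a normal form. Finitely many claims of the type "at least one of these options is desirable" can always be merged into one claim of the type "every option in $R$ is worse than some option in $B$".

## 5 Constructing the menu

Fix $M_1,\dots,M_n$. Revealing is unaffected by multiplying any of the menus involved by a positive number, so we work with sums instead of averages. For a pattern $\mathbf v$ and a linear functional $p$, let
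$$\sigma(\mathbf v):=\sum_{i=1}^n v_i\qquad\text{and}\qquad h(p):=\sum_{i=1}^n\max_{c\in M_i}p(c).$$

For a positive functional $p$, let $v_i(p)$ be the lexicographically largest element of $C_p(M_i)$. The tuple $\mathbf v(p)$ is a pattern, as we see by adding $(\delta,\delta^2,\dots,\delta^d)$ to the coefficients of $p$, for small $\delta>0$. A *tie* is a triple $(\mathbf v,i,b)$ such that $\mathbf v=\mathbf v(p)$ and $b\in C_p(M_i)\setminus\{v_i\}$ for some positive functional $p$. We let $T$ be the number of ties.

The construction has two layers. The first deals with the patterns.

**Definition 8.** *A menu $Y$ is a **skeleton** if*

- S1. *$p(y)\le h(p)$ for all $y\in Y$ and $p\in\Sigma$;*
- S2. *for every pattern $\mathbf v$ and every $i$, we have $\sigma(\mathbf v)\in Y[M_i,v_i]$.*

The second layer deals with all remaining behaviour. Let $G$ be a positive integer and $\varepsilon:=1/(2G)$. For every tie $\tau=(\mathbf v,i,b)$ and every $\ell\in\{1,\dots,3d\}$, draw $\theta_{\tau,\ell}$ uniformly and independently from $\{\varepsilon,2\varepsilon,\dots,G\varepsilon\}$. Then add the options
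$$w_{\tau,\ell,c}:=\sigma(\mathbf v)+\theta_{\tau,\ell}\,(b-v_i)+\varepsilon\,(c-v_i),\qquad c\in M_i.\tag{1}$$
They form a small copy of $M_i$, shifted in the direction $b-v_i$. Since $\theta_{\tau,\ell}+\varepsilon\le1$, this copy lies in $\sum_j\operatorname{conv}M_j$.

**Proposition 9.** *Suppose that each $M_i$ has at most $k$ options. Let $Y$ be a skeleton, and let $W$ consist of $Y$ and the options (1), so that $|W|\le\Lambda:=|Y|+3dkT$. With probability at least*
$$1-(2dk+1)\,Tk\,(8\Lambda)^d/G,$$
*the menu $W$ reveals every $M_i$.*

The idea is as follows. Suppose that $u$ is undominated in $M_i$. If $u$ maximises a suitable positive functional, then so does one of its proxies. If not, we maximise a product of functionals, as in Nash's bargaining solution [11], to find a tie along which the subject cannot compare options. To dominate a proxy for $u$ on that tie, an option has to be almost level with it. The random shifts ensure that this cannot happen to all $3d$ proxies at once, whatever the preference order.

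*Example 1.2.* Take $\omega=1$ and $\delta=\frac12$ in Example 1.1. The functional with coefficients $(1,1,2)$ gives the tie $((a,0),1,b)$. With $\theta=\frac12$ and $\varepsilon=\frac14$, Equation (1) yields the copy $\frac14a+\frac12b+\frac14M_1$. Its $(p,q)$-values are $(4,2)$, $(4,4)$ and $(6,2)$, and the first of these belongs to a proxy for $(M_1,0)$. If we add this copy to $M_1+M_2$, then $C_D$ keeps the proxy and $C_{p+q}$ rejects it. The enlarged menu therefore distinguishes the two. ◊

## 6 The size of the menu

The simplest skeleton gives each pattern its own options for each of the $n$ menus. This accounts for a factor $n$ in Theorem 5. When the number of states may grow, some such factor is unavoidable.

**Proposition 10.** *For every $n$, there are $n$ menus with three options each, on $n+1$ states, such that any menu that determines them all has at least $(1+\frac n2)\nu$ options.*

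For fixed $d$ and $k$, we have $\nu=O(n^{d-1})$, so Theorem 5 gives a menu of size $O(n^d)$. We can do better by giving the menus very different weights, in a random order. The sums $\sigma(\mathbf v)$ then fall into nested clusters, and one auxiliary option can serve a whole cluster. The resulting menu need not consist of mixtures.

**Theorem 11.** *Fix $d\ge2$ and $k\ge2$. Any $n$ menus with at most $k$ options each are revealed by a single menu with $O(n^{d-1})$ options.*

The same bound then holds for the single choice that replaces $n$ choices in Theorem 7. It is optimal for both tasks.

**Theorem 12.** *For all $d\ge2$ and $n\ge1$, let $s:=\sum_{j=0}^{d-1}\binom nj$.*

1. *There are $n$ menus with two options each such that any menu that determines them all has at least $s$ options.*
2. *There is a consistent choice function $C$, which rejects options only from $n$ menus with three options each, such that $|B|\ge s$ whenever $\mathcal C_{C_{W,B}}=\mathcal C_C$.*

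The optimal worst-case size is therefore $\Theta(n^{d-1})$ for fixed $d$. If $d>n$, then $s=2^n$, so exponentially many options can be necessary. The proof of Theorem 12 uses only choice functions of the form $C_p$. For fixed $d$ and $k$, allowing for all coherent choice functions thus costs no more than a constant factor in the worst case.

## 7 Conclusion and future work

The number of observed choices places no limit on what can be expressed about a coherent choice function, as long as that number is finite and positive. One menu can replace any finite list of questions, and one choice can replace any finite assessment. The price is the size of that menu, which we have determined up to a polynomial factor on every instance, and up to a constant factor in the worst case for fixed $d$ and $k$.

These results concern expressiveness. They do not speed up the algorithm of [5], and they assume that the subject reports all the options she does not reject. Our menus also contain options that lie very close together. It would be useful to know how far apart these can be kept, and how small the menus can be if two or three choices are allowed instead of one.

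## Appendix

**Proof of Proposition 3.** Let $w\in C(W)$ be a proxy for $(M,u)$. By Theorem 1, $w\in C_D(W)$ for some $D$ in a set that represents $C$. Suppose that $b-u\in D$ for some $b\in M$. There are $w'\in W$ and $\lambda>0$ with $w'-w\ge\lambda(b-u)$. Then $w'-w\in D$, a contradiction. Hence $u\in C_D(M)\subseteq C(M)$. ∎

The proof of Proposition 9 needs two lemmas.

**Lemma 13.** *Let $D$ be coherent, $F\subseteq D$ finite, and $z\notin D$ non-zero. There is a positive functional $q$ with $q(z)<0$ and $q(f)>0$ for all $f\in F$.*

*Proof.* Add the $d$ unit vectors to $F$; they belong to $D$. If $0$ were a convex combination of $-z$ and elements of $F$, we would have $z=0$, $0\in D$ or $z\in D$. So $0\notin\operatorname{conv}(F\cup\{-z\})$, and strict separation gives $q$. ∎

**Lemma 14.** *Let $M$ be a menu with at least two options, and $u\in M$. For each $a\in M\setminus\{u\}$, let $q_a$ be a positive functional with $q_a(a-u)<0$. Then at least one of the following holds.*

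1. *We have $u\in C_p(M)$ for some non-zero, non-negative linear combination $p$ of the $q_a$.*
2. *The $q_a$ can be multiplied by positive constants in such a way that their average $p$ satisfies $\max_{c\in M}p(c-u)=1$, and such that for every $a\in C_p(M)$ there is some $b\in C_p(M)$ with $q_a(b-a)\ge1$.*

*Proof.* Consider the compact convex set
$$Z:=\{(q_a(y-u))_{a\in M\setminus\{u\}}:y\in\operatorname{conv}M\}.$$
If $Z$ misses the open positive orthant, separation gives a non-zero vector $\alpha\ge0$ with $\sum_a\alpha_az_a\le0$ for all $z\in Z$. The first statement then holds with $p=\sum_a\alpha_aq_a$.

Otherwise, the product $\prod_az_a$ attains a positive maximum over the non-negative elements of $Z$, at the point corresponding to some $y^*\in\operatorname{conv}M$. Rescale the $q_a$ so that $q_a(y^*-u)=1$ for all $a$. For any $z\in Z$, the derivative of $\sum_a\log z_a$ at $(1,\dots,1)$, in the direction towards $z$, is $\sum_a(z_a-1)$. It cannot be positive. The average $p$ therefore satisfies
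$$p(y-u)\le1=p(y^*-u)\quad\text{for all }y\in\operatorname{conv}M.$$
It follows that $\max_{c\in M}p(c-u)=1$, that $u\notin C_p(M)$, and that $y^*\in\operatorname{conv}C_p(M)$.

Now let $a\in C_p(M)$. Since $q_a(y^*-u)=1$, some $b\in C_p(M)$ has $q_a(b-u)\ge1$. Since $q_a(a-u)<0$, we get $q_a(b-a)\ge1$. ∎

**Proof of Proposition 9.** We index the options of $W$ by *labels*: the elements of $Y$, and the triples $(\tau,\ell,c)$ in (1). There are at most $\Lambda$ labels, and $w_\alpha$ denotes the option with label $\alpha$. Different labels may give the same option.

We will use two properties. First, by S1 and because the options (1) lie in $\sum_j\operatorname{conv}M_j$,
$$p(w)\le h(p)\quad\text{for all }w\in W\text{ and all positive functionals }p.\tag{2}$$
Second, for a tie $\tau=(\mathbf v,i,b)$ and $c,u\in M_i$,
$$w_{\tau,\ell,c}-w_{\tau,\ell,u}=\varepsilon(c-u),\tag{3}$$
so $w_{\tau,\ell,u}$ is a proxy for $(M_i,u)$.

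*Step 1: collisions are unlikely.* Fix a tie $\tau=(\mathbf v,i,b)$, an option $u\in M_i$, and a set $I\subseteq\{1,\dots,3d\}$ with $d$ elements. Also fix labels $\alpha_\ell$, $\ell\in I$, none of which is of the form $(\tau,\ell',c)$ with $\ell'\in I$. Let $e:=b-v_i\ne0$. We say that these data *collide* if there is a linear functional $q$ with
$$q(e)\ge1\qquad\text{and}\qquad|q(w_{\alpha_\ell}-w_{\tau,\ell,u})|\le k\varepsilon\quad\text{for all }\ell\in I.\tag{4}$$

Condition on all shifts other than $\theta_{\tau,\ell}$, $\ell\in I$. This fixes the vectors
$$z_\ell:=w_{\alpha_\ell}-\sigma(\mathbf v)-\varepsilon(u-v_i),\qquad\ell\in I,$$
and we have $w_{\alpha_\ell}-w_{\tau,\ell,u}=z_\ell-\theta_{\tau,\ell}\,e$. The quotient $\mathscr V/\mathbb Re$ has dimension $d-1$. So we can fix real numbers $\mu_\ell$ and $\gamma$, with $\max_\ell|\mu_\ell|=1$, such that $\sum_{\ell\in I}\mu_\ell z_\ell=\gamma e$. Then
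$$\sum_{\ell\in I}\mu_\ell\,(w_{\alpha_\ell}-w_{\tau,\ell,u})=\Big(\gamma-\sum_{\ell\in I}\mu_\ell\theta_{\tau,\ell}\Big)e.$$
If (4) holds, applying $q$ gives
$$\Big|\gamma-\sum_{\ell\in I}\mu_\ell\theta_{\tau,\ell}\Big|\le dk\varepsilon.$$
This inequality no longer involves $q$. Choose $\ell^*$ with $|\mu_{\ell^*}|=1$. Given the other shifts, the inequality confines $\theta_{\tau,\ell^*}$ to an interval of length $2dk\varepsilon$, which contains at most $2dk+1$ of its $G$ possible values.

Hence the data collide with probability at most $(2dk+1)/G$. There are at most $Tk\,2^{3d}\Lambda^d$ choices of data. So with the probability stated in the proposition, there is no collision. We assume this from now on.

*Step 2: every undominated option has an undominated proxy.* By Theorem 1 and Proposition 3, it suffices to prove the following: if $D$ is coherent and $u\in C_D(M_i)$, then $C_D(W)$ contains a proxy for $(M_i,u)$.

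If $M_i=\{u\}$, every option in $W$ is a proxy, and we are done. Otherwise, let $F:=(W-W)\cap D$, which is finite. For each $a\in M_i\setminus\{u\}$, the option $a-u$ is non-zero and not in $D$. Lemma 13 therefore gives a positive functional $q_a$ that is strictly positive on $F$ and has $q_a(a-u)<0$. We apply Lemma 14 to these functionals. In both of its cases, $p$ is a positive functional that is strictly positive on $F$. Let $\mathbf v:=\mathbf v(p)$, so that $p(\sigma(\mathbf v))=h(p)$.

In the first case, $u\in C_p(M_i)$. If $v_i=u$, let $w:=\sigma(\mathbf v)$, which is a proxy for $(M_i,u)$ by S2. If $v_i\ne u$, then $\tau:=(\mathbf v,i,u)$ is a tie, and we let $w$ be the proxy $w_{\tau,1,u}$. Either way, $p(w)=h(p)$. By (2), $p(w'-w)\le0$ for all $w'\in W$, so $w'-w\notin F$. Hence $w\in C_D(W)$.

In the second case, we use the rescaled functionals and take $a:=v_i$. There is some $b\in C_p(M_i)$ with $q_a(b-a)\ge1$, so $\tau:=(\mathbf v,i,b)$ is a tie. Consider the $3d$ proxies $t_\ell:=w_{\tau,\ell,u}$. Since $p(b-a)=0$ and $p(a-u)=1$, Equation (1) gives
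$$p(t_\ell)=h(p)-\varepsilon.$$

Suppose that all of them are dominated in $W$. For each $\ell$, choose a label $\alpha_\ell$ with $f_\ell:=w_{\alpha_\ell}-t_\ell\in F$. By (2), $p(f_\ell)\le\varepsilon$. Now $p(f_\ell)$ is the average of fewer than $k$ positive numbers, one of which is $q_a(f_\ell)$. Hence
$$0<q_a(f_\ell)\le k\varepsilon\quad\text{for all }\ell.\tag{5}$$

Form a graph on $\{1,\dots,3d\}$ by joining $\ell$ to $\ell'$ whenever $\alpha_\ell$ is of the form $(\tau,\ell',c)$. There are no loops, because of (3) and $u\in C_D(M_i)$. Each $\ell$ gives rise to at most one edge. So every subgraph has at most as many edges as vertices, and therefore has a vertex of degree at most two. It follows that the graph is 3-colourable and has an independent set $I$ of size $d$.

By (5), the data $\tau$, $u$, $I$ and $(\alpha_\ell)_{\ell\in I}$ collide, with $q=q_a$. This is a contradiction, so some $t_\ell$ belongs to $C_D(W)$. ∎

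**Proof of Theorem 5.** Let
$$Y:=\{\sigma(\mathbf v)+b-v_i:\mathbf v\text{ a pattern},\ 1\le i\le n,\ b\in M_i\}.$$
This is a subset of $M_1+\dots+M_n$, so it satisfies S1. It contains every $\sigma(\mathbf v)$ and satisfies S2 with $\lambda=1$. Moreover, $|Y|\le nk\nu$ and $T\le n(k-1)\nu$.

For $G$ large enough, Proposition 9 yields a menu in $\sum_i\operatorname{conv}M_i$ that reveals every $M_i$. Its size is at most $nk\nu+3dkn(k-1)\nu\le3dk^2n\nu$. Dividing its options by $n$ proves the first statement.

Now let $W$ determine every $M_i$. The positive functionals that produce a given pattern form a non-empty open set. We can therefore choose one of them, $p$, that is injective on $W$. Then $C_p(W)$ is a singleton. Different patterns must give different singletons, so $|W|\ge\nu$. ∎

**Proof of Corollary 6.** Theorem 1 is proved in [4] for general ordered vector spaces. Each coherent $D$ is again closed under sums and positive multiples, and does not contain $0$.

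Let $U$ be a non-zero, finite-dimensional subspace that includes the given menus $M_1,\dots,M_n$. Identify $U$ linearly with the subspace of $\mathbb R^{\dim U+1}$ on which the coordinates sum to zero. Theorem 5, applied in $\mathbb R^{\dim U+1}$, gives a menu $W\subseteq U$ of mixtures, together with sets of proxies $W[M_i,u]$.

Consider any coherent $D$ in the original space. Let $D'\subseteq\mathbb R^{\dim U+1}$ be the union of $D\cap U$ and the set of vectors with a positive coordinate sum. Then $D'$ is coherent, and $C_{D'}$ agrees with $C_D$ on option sets in $U$. Hence $u\in C_D(M_i)$ if and only if $C_D(W)$ meets $W[M_i,u]$. Taking unions over $D$ completes the proof. ∎

**Proof of Theorem 7.** For the first statement, let $M_1,\dots,M_n$ be the menus from which $C$ rejects something. If there are none, take $W=B=\{0\}$. Otherwise, let $W$ reveal them all, and set
$$R:=\bigcup_{i=1}^n\ \bigcup_{u\in M_i\setminus C(M_i)}W[M_i,u],\qquad B:=W\setminus R.$$
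By Definition 4, a coherent $C'$ satisfies $C'(M_i)\subseteq C(M_i)$ for all $i$ if and only if $C'(W)\cap R=\emptyset$. That is, $\mathcal C_C=\mathcal C_{C_{W,B}}$.

For the second statement, the empty assessment is covered by $R=\emptyset$. For an assessment $\{A_1,\dots,A_n\}$, let $W$ reveal the menus $M_i:=A_i\cup\{0\}$. Set $R:=\bigcup_iW[M_i,0]$ and $B:=W\setminus R$.

A coherent $D$ meets $A_i$ if and only if $0\notin C_D(M_i)$. So $D$ meets every $A_i$ if and only if $C_D(W)\subseteq B$. In a finite partially ordered set, every dominated element is dominated by an undominated one. Hence $C_D(W)\subseteq B$ if and only if $D$ meets $B-r$ for every $r\in R$. The equivalence now follows from Theorem 1. ∎

**Proof of Proposition 10.** Let $a_i$ be the difference between the $i$-th and the $(n+1)$-th unit vector, and let $M_i:=\{-a_i,0,a_i\}$. Positive functionals realise all possible signs of $(p(a_1),\dots,p(a_n))$, so $\nu=2^n$. Suppose that $W$ determines every $M_i$. The proof of Theorem 5 shows that $W$ contains at least $2^n$ vertices of $\operatorname{conv}W$.

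Fix an index $i$, and non-zero signs for the other indices. Choose a positive functional $p$ with $p(a_i)=0$ and with these other signs. Choose it generically, so that a difference of two options in $W$ is annihilated by $p$ only if it is a multiple of $a_i$. The face of $\operatorname{conv}W$ that maximises $p$ is then a segment parallel to $a_i$, or a single point.

Let $p^+$ and $p^-$ be small perturbations of $p$ with $p^+(a_i)>0>p^-(a_i)$. The coherent choice function $A\mapsto C_{p^+}(A)\cup C_{p^-}(A)$ chooses exactly the endpoints of this face from $W$. It rejects $0$ from $M_i$, whereas $C_p$ does not. So $C_p(W)$ must contain another option. The face is therefore an edge, and its relative interior contains an element of $W$.

There are $n2^{n-1}$ ways to fix the index and the signs. They give different answers on $M_1,\dots,M_n$, and hence different sets $C_p(W)$ and different edges. Distinct edges have disjoint relative interiors, so $|W|\ge2^n+n2^{n-1}$. ∎

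To prove Theorem 11, we use three standard facts about hyperplane arrangements in $\mathbb R^r$, for fixed $r$; see [10, Chapter 6].

- A1. Any $m\ge1$ affine functions take $O(m^r)$ different vectors of signs, zero included.
- A2. Any $m$ hyperplanes in general position have $\sum_{j=0}^r\binom mj$ cells.
- A3. (Zone theorem [8].) For $r\ge2$, the cells of an arrangement of $m$ hyperplanes that meet a given further hyperplane have $O(m^{r-1})$ facets in total.

Consider a sequence $e_1,\dots,e_N$ of non-zero options. Let $H_j$ be the set of $p$ in the affine hull of $\Sigma$ with $p(e_j)=0$; it is a hyperplane or empty. For $0\le m\le N$, an *$m$-cell* is a connected component of $\Sigma^\circ\setminus(H_1\cup\dots\cup H_m)$. A cell *touches* a non-zero option $e$ if its closure contains some $p$ with $p(e)=0$. For $m\ge1$, an $m$-cell is *$e$-critical* if it does not touch $e$, but the $(m-1)$-cell that includes it does.

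**Lemma 15.** *Fix $d\ge3$, and let $e$ be a non-zero option. The number of $N$-cells that touch $e$ is $O(N^{d-2})$. If $e_1,\dots,e_N$ are put in a uniformly random order, then the expected total number of $e$-critical cells is also $O(N^{d-2})$.*

*Proof.* We may assume that $p(e)=0$ defines a hyperplane $H$ in the affine hull of $\Sigma$, since otherwise no cell touches $e$. A cell that touches $e$ meets at least one of the two hyperplanes parallel to $H$ at a sufficiently small distance. Apply A3 to these two, with $r=d-1$, after adding the $d$ hyperplanes that bound $\Sigma$ to the arrangement. We find that the $m$-cells that touch $e$ have $O(m^{d-2})$ facets in total. This implies the first claim.

For the second claim, we use backwards analysis [12]. An $e$-critical $m$-cell is one of the two halves into which $H_m$ cuts an $(m-1)$-cell. The other half touches $e$ and is not an $(m-1)$-cell. It therefore suffices to count the $m$-cells that touch $e$ and are not $(m-1)$-cells.

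Condition on which options occupy the first $m$ positions. This fixes the $m$-cells, and each of these options is equally likely to be the last. Deleting an option enlarges a given cell only if its hyperplane contains a facet of that cell and none of the other options gives the same hyperplane. So a cell with $f$ facets fails to be an $(m-1)$-cell with probability at most $f/m$.

The expected number of $e$-critical $m$-cells is therefore $O(m^{d-3})$. Since $d\ge3$, summing over $m\le N$ gives $O(N^{d-2})$. ∎

**Proof of Theorem 11.** All implied constants depend only on $d$ and $k$. We may assume that some menu has at least two options. Let $N=O(n)$ be the number of two-element subsets of the given menus. Form a longer list $M_1,\dots,M_{n'}$, with $n'=N+n$, that starts with these subsets and ends with the given menus. It suffices to reveal the longer list.

For $j\le N$, let $e_j$ be the difference of the two options in $M_j$. Every difference of two distinct options within a menu belongs to $E:=\{\pm e_1,\dots,\pm e_N\}$. The tuple $\mathbf v(p)$ therefore depends only on the signs of $p(e_1),\dots,p(e_N)$. The patterns correspond bijectively to the $N$-cells, and we write $\Delta(\mathbf v)$ for the cell of $\mathbf v$. By A1, $\nu=O(n^{d-1})$.

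We next count the ties $(\mathbf v,i,b)$. There are $O(n)$ possibilities for $(i,v_i,b)$. For each of them, $\mathbf v=\mathbf v(p)$ for some $p\in\Sigma^\circ$ with $p(b-v_i)=0$. Such $p$ lie in an affine space of dimension $d-2$, so A1 leaves $O(n^{d-2})$ possibilities for $\mathbf v$. Hence $T=O(n^{d-1})$.

Multiplying the menus by positive weights changes neither $\nu$ nor $T$. By Proposition 9, it remains to find a skeleton of size $O(n^{d-1})$ for some positively weighted version of the list.

*The case $d=2$.* No weights are needed. The argument is the one behind the reduction of planar option sets to two elements in [5]. Fix a pattern $\mathbf v$, and consider the non-zero differences $b-v_i$. Some positive functional is negative on all of them. So each of them either is $\le0$ or has the form $(\alpha,-\beta)$ or $(-\beta,\alpha)$, with $\alpha,\beta>0$.

For the differences that are $\le0$, we can take $w'=w$ in Definition 2. Among the differences of either remaining form, let $e^*$ be one with the smallest ratio $\beta/\alpha$. Every difference $e$ of that form satisfies $e^*\ge\lambda e$ for some $\lambda>0$. So $\sigma(\mathbf v)$ and at most two options $\sigma(\mathbf v)+e^*$ ensure S2 for $\mathbf v$. These options lie in the sum of the menus, so S1 holds as well. This gives a skeleton with at most $3\nu$ options.

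*The case $d\ge3$.* By Lemma 15 and linearity of expectation, we can order the first $N$ menus so that there are $O(n^{d-1})$ pairs $(e,\Delta)$ with $e\in E$ and $\Delta$ an $e$-critical cell. Fix this order. Give $M_j$ the weight $\eta^j$, where $\eta\in(0,1)$ will be chosen small. We continue to write $v_j$ and $b$ for unweighted options, so that now
$$\sigma(\mathbf v)=\sum_j\eta^jv_j,\qquad h(p)=\sum_j\eta^j\max_{c\in M_j}p(c).$$

Let $L$ bound the absolute values of all coordinates of the unweighted options, and let $\rho_m:=Ln'\eta^{m+1}$. All patterns whose cell lies in a given $m$-cell $\Delta$ have the same first $m$ entries $v_1,\dots,v_m$. With $s_\Delta:=\sum_{j\le m}\eta^jv_j$, they satisfy
$$\sigma(\mathbf v)\le s_\Delta+\rho_m\mathbf 1,\tag{6}$$
where $\mathbf 1$ is the option that equals one in every state. Let $Y$ consist of the following options.

- (a) The sum $\sigma(\mathbf v)$, for every pattern $\mathbf v$.
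- (b) For every pattern $\mathbf v$ and every $e\in E$ such that $\Delta(\mathbf v)$ touches $e$ and $v_i+e\in M_i$ for some $i$: the option $\sigma(\mathbf v)+\eta^ie$, for one such $i$.
- (c) For every $e\in E$ and every $e$-critical $m$-cell $\Delta$ on which $p(e)<0$: the option
$$y_{e,\Delta}:=s_\Delta+\eta^{m+1/2}e+\rho_m\mathbf 1.$$

By Lemma 15 and our choice of order, $|Y|=O(n^{d-1})$.

We first verify S2. Consider a pattern $\mathbf v$, an index $i$ and an option $b\in M_i\setminus\{v_i\}$. Let $e:=b-v_i$, so that $p(e)<0$ on $\Delta(\mathbf v)$. We need some $y\in Y$ and $\lambda>0$ with $y-\sigma(\mathbf v)\ge\lambda e$.

If $\Delta(\mathbf v)$ touches $e$, then (b) provides $y$. If the $0$-cell $\Sigma^\circ$ does not touch $e$, then $p(e)<0$ on all of $\Sigma$. So $e\le0$, and $y=\sigma(\mathbf v)$ works. In the remaining case, the decreasing sequence of cells from $\Sigma^\circ$ to $\Delta(\mathbf v)$ contains an $e$-critical $m$-cell $\Delta$. Since $\Delta$ is connected and does not touch $e$, we have $p(e)<0$ on it. By (6), $y_{e,\Delta}-\sigma(\mathbf v)\ge\eta^{m+1/2}e$.

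Finally, we verify S1. The options in (a) and (b) lie in the sum of the weighted menus, so they satisfy it. For an option $y_{e,\Delta}$ in (c), consider the continuous function
$$g(p):=\sum_{j\le m}\Big(\max_{c\in M_j}p(c)-p(v_j)\Big)$$
on $\Sigma$. It does not depend on $\eta$ and is non-negative. It vanishes exactly on the closure of $\Delta$, and $p(e)<0$ on that closure. For all $p\in\Sigma$,
$$h(p)\ge p(s_\Delta)+\eta^mg(p)-\rho_m.$$
So $p(y_{e,\Delta})\le h(p)$ holds as soon as $\eta^{m+1/2}p(e)+2\rho_m\le\eta^mg(p)$, that is, as soon as
$$p(e)+2Ln'\eta^{1/2}\le\eta^{-1/2}g(p).\tag{7}$$

By compactness, there is some $\kappa>0$ such that $p(e)<-\kappa$ on the closure of $\Delta$. Where $p(e)<-\kappa$, the left-hand side of (7) is negative once $2Ln'\eta^{1/2}\le\kappa$. On the compact set where $p(e)\ge-\kappa$, the function $g$ is bounded away from zero, while the left-hand side stays bounded as $\eta\to0$. Hence (7) holds on all of $\Sigma$ for every sufficiently small $\eta$.

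There are finitely many pairs $(e,\Delta)$, and they do not depend on $\eta$. A single $\eta$ therefore works for all of them, and $Y$ is a skeleton. ∎

**Proof of Theorem 12.** Take $n$ hyperplanes in general position in the affine hull of $\Sigma$. By A2, they have $s$ cells. After shrinking and translating the arrangement, we may assume that every cell meets $\Sigma^\circ$. Write the $i$-th hyperplane as $\{p:p(a_i)=0\}$, for an option $a_i$.

The menus $\{0,a_i\}$ have $\nu=s$ patterns, so the first statement follows from Theorem 5.

For the second, let $C(\{-a_i,0,a_i\}):=\{-a_i,a_i\}$ for all $i$, and $C(A):=A$ for every other $A$. For $p\in\Sigma^\circ$, we have $C_p\in\mathcal C_C$ if and only if $p$ lies on none of the hyperplanes. In particular, $C$ is consistent.

Suppose that $\mathcal C_{C_{W,B}}=\mathcal C_C$. In each cell, pick some $p\in\Sigma^\circ$ and some $b\in C_p(W)$. Since $C_p(W)\subseteq B$, we have $b\in B$ and $p(b)>p(r)$ for all $r\in W\setminus B$.

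If two cells gave the same $b$, these strict inequalities would hold along the whole segment between the two functionals. Every $p'$ on that segment would then satisfy $C_{p'}(W)\subseteq B$, and hence $C_{p'}\in\mathcal C_C$. This is impossible, because the segment crosses one of the hyperplanes. The $s$ cells therefore give $s$ different elements of $B$. ∎
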